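\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Anytime-valid Optimal Policy Identification\\ under Drift and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study anytime-valid identification of the best of \(m\) policies from logged contextual bandit data when policy values change over time. The target is the policy with the largest running average value. We assume bounded rewards, a known bound \(\kappa\) on the conditional second moments of the importance weights, and a known bound \(\Gamma\) on how far past data can move a policy value. Here \(\Gamma=0\) permits any drift fixed in advance, and \(\Gamma=1\) permits any drift at all. If one policy leads the others in every round by at least \(0<\Delta_2\le\dots\le\Delta_m\), our level-\(\alpha\) procedure stops, with probability at least \(1-\alpha\), within order
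\[
\kappa\Bigg(\max_{k\ge2}\frac{\log(k/\alpha)}{\Delta_k^2}
+\frac1{\Delta_2}\sum_{k\ge2:\ \Delta_k\le\Gamma}\frac1{k\Delta_k}\Bigg)
\]
rounds, up to an additive iterated-logarithm term and an arbitrarily small, fixed relative increase in \(\Gamma\). For \(\alpha\le1/20\), we prove a matching lower bound under the worst labeling of the policies. It covers every uniformly randomized Bernoulli experiment with means in \([1/4,3/4]\) and a unique best arm, as well as well-separated contextual classes with small gaps. In these designs, drift fixed in advance costs no more than stationarity, up to constants and the iterated-logarithm term. Drift that responds to the data can raise the sample complexity from about \(\Delta_2^{-2}\) to \(\Delta_2^{-3}\) when \(m\) is large.
\end{abstract}

\section{Introduction}

The value of a treatment policy often changes while the policy is being evaluated. Some changes are unrelated to the experiment, as when seasons pass or the population turns over. Others are responses to it. \citet{hohnhold} find that the advertisements users have seen alter their later propensity to click, and \citet{salganik} find that a song's early downloads influence its later success. In cases of the second kind, the noise in today's data helps determine tomorrow's policy values.

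\citet{molitor} considers an analyst who observes a contextual bandit log, has no control over the logging policy, and wants to find the best of \(m\) candidate policies. That paper maintains a set \(S_t\) containing the optimal policy at all times with probability \(1-\alpha\). For fixed \(\alpha\), under a variance condition, the set becomes a singleton after
\begin{equation}\label{eq:old}
O\!\left(\frac{\log m+\log\log(1/\Delta_{\min})}{\Delta_{\min}^2}\right)
\end{equation}
rounds, where \(\Delta_{\min}\) is the smallest suboptimality gap. The analysis requires constant policy values, and the non-stationary case is left open.

Validity alone is not hard to recover. Confidence sequences for running average values are available \citep{ws}, and a union bound over them again gives \eqref{eq:old}. The harder question is \emph{how much data protection against drift requires}. The rate \eqref{eq:old} cannot answer it, because it treats every policy as a close competitor. With constant values, the analyst can discard poor policies and stop paying for them. Under drift, it is unclear whether this remains legitimate.

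We show that the answer depends on whether the drift can respond to the data. If it cannot, discarded policies may be forgotten, however large the drift. If it can, the present leader may have become good \emph{because} its early observations were lucky. Those observations then carry a selection bias, determined by the number of competitors the leader had at the time. Adding this bias over time produces a new complexity term, which we show to be both sufficient and necessary.

\subsection{Contributions}

Let \(0=\Delta_1<\Delta_2\le\dots\le\Delta_m\le1\) be the ordered gaps, so that \(\Delta_{\min}=\Delta_2\). For \(\Gamma\ge0\), define
\begin{equation}\label{eq:T}
H(\Gamma):=\sum_{k\ge2:\ \Delta_k\le\Gamma}\frac1{k\Delta_k},
\qquad
T(\Gamma):=\max_{k\ge2}\frac{\log(k/\alpha)}{\Delta_k^2}+\frac{H(\Gamma)}{\Delta_2}.
\end{equation}
Rewards lie in \([0,1]\) throughout, and \(\kappa\) is a known bound on the conditional second moments of the importance weights. We prove three results.

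\begin{enumerate}
\item We construct a set \(S_t\) that, with probability \(1-\alpha\), contains at all times every policy with the largest running average value (Theorem~\ref{thm:valid}). The logging policy may be adaptive. The values may drift arbitrarily, provided past data can move each of them by at most a known amount \(\Gamma\). The choice \(\Gamma=1\) imposes no restriction.

\item If one policy leads by at least \(\Delta_2,\dots,\Delta_m\) in every round, the procedure stops within
\[
O\big(\kappa T((1+2\epsilon)\Gamma)+\kappa\Delta_2^{-2}\log\log(16/\Delta_2)\big)
\]
rounds, for any fixed tuning parameter \(\epsilon\in(0,1]\) (Theorem~\ref{thm:upper}). It does not need to know the gaps. The bound is never of larger order than \eqref{eq:old} and can be much smaller.

\item For \(\alpha\le1/20\), and designs satisfying a separation condition with constant \(\kappa_0\), every valid procedure needs \(\Omega(\kappa_0T(\Gamma))\) rounds under some labeling of the policies (Theorem~\ref{thm:lower}). Uniformly randomized multi-arm experiments with means in \([1/4,3/4]\) have \(\kappa_0=\kappa\). The lower bound holds on stationary data, so testing for drift first cannot avoid it.
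\end{enumerate}

The main finding is the term \(H(\Gamma)/\Delta_2\), with its matching upper and lower bounds. To our knowledge it has not appeared before.

\subsection{Related work}

\paragraph{Best-arm and policy identification}
In stationary problems, logarithmic costs of non-adaptive sampling, like the first term of \(T\), are familiar \citep{jamieson}. \citet{katz} replace union bounds over structured classes with Gaussian widths. Our notion of optimality allows relabeling of the policies and an additive iterated-logarithm term. It follows the literature on instance-optimal best-arm identification \citep{chen,simchowitz,yao}. The additive term is the classical cost of not knowing the smallest gap \citep{farrell}.

\paragraph{Identification under non-stationarity}
The closest earlier result is that of \citet{abbasi}. They study a fixed-budget learner that chooses its own arms and must also withstand adversarial rewards. Up to logarithmic factors, its complexity on stochastic instances is \(\Delta_2^{-1}\max_k k/\Delta_k\), which also involves a product of two gaps. That cost comes from sampling arms unevenly, and it arises against rewards fixed in advance. Ours is a cost of inference. It appears under uniform randomization and disappears when the drift is fixed in advance. \citet{zierahn} give a recent treatment of best-arm identification with shifting means.

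\paragraph{Anytime-valid and selective inference}
\citet{howard} and \citet{ws} construct confidence sequences for running averages, and \citet{arnold} construct sequential confidence sets for the best of several models. We use the elimination rule of \citet{molitor} and geometric epochs, as in \citet{howard}. Restricting a multiplicity correction to plausible competitors is the idea behind locally simultaneous inference \citep{zrnic}. Our lower bound uses the classical fact that a mixture of independent trials can look exactly like a self-reinforcing process \citep{feller}.

\section{Setup and background}

\subsection{Contextual bandit setup}

We observe \((X_t,A_t,R_t)_{t\ge1}\), with \(R_t\in[0,1]\), and write \(\HH_t\) for the \(\sigma\)-field generated by the first \(t\) observations. The action \(A_t\) is drawn from a known logging policy \(h_t(\cdot\mid X_t)\), where \(h_t\) is \(\HH_{t-1}\)-measurable. An \emph{environment} specifies the law of \(X_t\) given \(\HH_{t-1}\) and the law of \(R_t\) given \((\HH_{t-1},X_t,A_t)\). Both laws may depend on time and on the history. The policy class \(\Pi\) is fixed and has \(m\ge2\) members.

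\subsection{Policy values and the target of inference}

Let \(\nu_t(\pi):=\EE_\pi[R_t\mid\HH_{t-1}]\) be the expected reward in round \(t\) if that round's action were drawn from \(\pi\). Define
\[
N_t(\pi):=\sum_{s\le t}\nu_s(\pi),
\qquad
\Pi_t^\star:=\operatorname*{arg\,max}_{\pi\in\Pi}N_t(\pi).
\]
With constant values, \(\Pi_t^\star\) is the usual set of optimal policies.

\begin{definition}[Feedback]
An environment has \emph{feedback at most \(\Gamma\)} if there are nonrandom numbers \(\nu_t^0(\pi)\in[0,1]\) such that, almost surely,
\[
\nu_t^0(\pi)\le\nu_t(\pi)\le\nu_t^0(\pi)+\Gamma
\qquad\text{for all }t\ge1,\ \pi\in\Pi.
\]
\end{definition}

The numbers \(\nu_t^0(\pi)\) are unknown and may vary arbitrarily with \(t\). Any sequence of context and reward laws chosen in advance therefore has feedback \(0\). Every environment has feedback at most \(1\).

\subsection{Importance weights and valid procedures}

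Write \(w_t(\pi):=\pi(A_t\mid X_t)/h_t(A_t\mid X_t)\).

\begin{assumption}[Overlap]\label{ass:overlap}
Every \(\pi\in\Pi\) is absolutely continuous with respect to every \(h_t\). For a known integer \(\kappa\ge1\), we have \(\EE[w_t(\pi)^2\mid\HH_{t-1}]\le\kappa\) for all \(t\) and \(\pi\).
\end{assumption}

This holds, for example, if \(h_t(a\mid x)\ge1/\kappa\) for all actions that a candidate policy can take. Absolute continuity gives \(\EE[w_t(\pi)R_t\mid\HH_{t-1}]=\nu_t(\pi)\).

A \emph{procedure} reports sets \(S_t\subseteq\Pi\), computed from the first \(t\) observations and possibly independent randomness. It is \emph{\((\Gamma,\alpha)\)-valid} if
\[
\PP(\Pi_t^\star\subseteq S_t\ \text{for all }t\ge1)\ge1-\alpha
\]
whenever Assumption~\ref{ass:overlap} holds and the feedback is at most \(\Gamma\). The sets need not be nested, because the optimum can move. The stopping time is \(\tau:=\inf\{t\ge1:|S_t|=1\}\).

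\subsection{Policy value estimates within an epoch}

Divide time into consecutive epochs \(I_1,I_2,\dots\) of lengths \(n_i:=2^{i-1}\kappa\). Let \(\mathcal F_i\) be the history before epoch \(i\), and put \(N_{i,t}(\pi):=\sum_{s\in I_i,\,s\le t}\nu_s(\pi)\).

We need one estimate of \(N_{i,t}(\pi)\) that is accurate at every confidence level. We obtain it by logarithmic smoothing \citep{catoni,sakhi} and the intersection device of \citet{devroye}. For \(t\in I_i\) and each integer \(p\ge1\), let \(\lambda_p:=\sqrt{p/(\kappa n_i)}\) and
\begin{align*}
Z_t(p)&:=\frac1{\lambda_p}\sum_{s\in I_i,\,s\le t}\log\big(1+\lambda_pw_s(\pi)R_s\big),\\
J_t(p)&:=\big[Z_t(p)-\sqrt{\kappa n_ip},\ Z_t(p)+2\sqrt{\kappa n_ip}\big].
\end{align*}
These intervals contain \(0\) for all large \(p\). Take the least \(p_0\) for which \(\bigcap_{p\ge p_0}J_t(p)\) is nonempty, and let \(\widehat N_{i,t}(\pi)\) be the midpoint of that intersection, clipped to \([0,n_i]\). After epoch \(i\) ends, the estimate keeps its final value. Write
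\[
\err_i(\pi):=\max_{t\in I_i}\big|\widehat N_{i,t}(\pi)-N_{i,t}(\pi)\big|.
\]

\begin{proposition}\label{prop:est}
Under Assumption~\ref{ass:overlap}, for every epoch \(i\), policy \(\pi\), and \(\ell\ge1\),
\[
\PP\big(\err_i(\pi)>5\sqrt{\kappa n_i\ell}\ \big|\ \mathcal F_i\big)\le4e^{-\ell}.
\]
\end{proposition}

\section{Anytime-valid optimal policy identification}

\subsection{Constructing an optimal policy set}

A union bound corrects every observation for all \(m\) policies. We correct each epoch only for the plausible rivals that were ahead of the policy when that epoch began.

Fix \(\alpha\in(0,1)\), \(\Gamma\in[0,1]\), and a tuning parameter \(\epsilon\in(0,1]\). Define
\[
\ell_j(r):=\log\frac{50j^4r^2}{\epsilon\alpha},
\qquad
b_{i,j}(r):=5\sqrt{\kappa n_i\ell_j(r)},
\qquad
e_j(r):=\frac{b_{j-1,j}(r)}{n_{j-1}}\quad(j\ge2).
\]
For \(i\ge2\), the \emph{score} \(y_i(\pi)\) is the final estimate from epoch \(i-1\), divided by \(n_{i-1}\). Set \(y_1\equiv0\). The scores \(y_i\) are \(\mathcal F_i\)-measurable. Let \(\widehat g_i(\pi):=\max_{\pi'}y_i(\pi')-y_i(\pi)\).

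At a time \(t\in I_j\), the construction has three steps.

\begin{enumerate}
\item \emph{Find the rivals.} Set \(D_1(\pi):=\Pi\). For \(j\ge2\), let \(D_j(\pi)\) be the largest set \(D\subseteq\Pi\) satisfying
\begin{equation}\label{eq:rival}
\widehat g_j(\pi')\le(1+\epsilon)\big(\widehat g_j(\pi)+\Gamma\big)+5e_j(|D|)
\qquad\text{for all }\pi'\in D.
\end{equation}
Since \(e_j\) is increasing, such sets are closed under unions. The largest one therefore exists, and it contains \(\pi\).

\item \emph{Look up the earlier ranks.} For each \(i\le j\), let
\[
\rho_{i,j}(\pi):=\big|\{\pi'\in D_j(\pi):y_i(\pi')\ge y_i(\pi)\}\big|.
\]

\item \emph{Add over epochs.} Put \(\widehat N_t(\pi):=\sum_{i\le j}\widehat N_{i,t}(\pi)\) and \(B_t(\pi):=\sum_{i\le j}b_{i,j}(\rho_{i,j}(\pi))\). Define
\[
L_t(\pi):=\frac{\widehat N_t(\pi)-B_t(\pi)}t,
\qquad
U_t(\pi):=\frac{\widehat N_t(\pi)+B_t(\pi)}t.
\]
\end{enumerate}

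When \(\Gamma=1\), every policy is a rival, so each epoch is charged at the policy's rank at the start of that epoch. For smaller \(\Gamma\), later data can remove rivals and reduce the earlier charges.

\begin{theorem}[Anytime-valid optimal policy set]\label{thm:valid}
Suppose that Assumption~\ref{ass:overlap} holds and the feedback is at most \(\Gamma\). With probability at least \(1-\alpha\),
\[
L_t(\pi)\le N_t(\pi)/t\le U_t(\pi)\qquad\text{for all }t\ge1,\ \pi\in\Pi.
\]
Consequently, the procedure
\begin{equation}\label{eq:S}
S_t:=\Big\{\pi\in\Pi:U_t(\pi)\ge\max_{\pi'\in\Pi}L_t(\pi')\Big\}
\end{equation}
is \((\Gamma,\alpha)\)-valid. Moreover, \(U_t(\pi)-L_t(\pi)\le50\sqrt{\kappa\ell_j(m)/t}\) for all \(t\in I_j\) with \(j\ge2\).
\end{theorem}

The last statement shows that, along any path of values, the intervals have at most the order of width given by a union bound. The proof is in Appendix~\ref{app:valid}. Its main difficulty is that \(D_j(\pi)\) depends on data observed after epoch \(i\). We show that it contains a nonrandom set within which the ranks are predictable.

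\subsection{Stopping time and sample complexity}

Fast identification requires a lead that persists. The next result allows the values, and the ordering of the suboptimal policies, to keep changing.

\begin{theorem}[Stopping time and sample complexity]\label{thm:upper}
Suppose that Assumption~\ref{ass:overlap} holds and the feedback is at most \(\Gamma\). Suppose also that, for a nonrandom labeling \(\pi_1,\dots,\pi_m\) and numbers \(0=\Delta_1<\Delta_2\le\dots\le\Delta_m\), almost surely
\[
\nu_t(\pi_1)-\nu_t(\pi_k)\ge\Delta_k\qquad\text{for all }t,k.
\]
Then, with probability at least \(1-\alpha\), the procedure \eqref{eq:S} satisfies \(S_\tau=\{\pi_1\}\), and \(S_t=\{\pi_1\}\) for every
\[
t\ge C_\epsilon\,\kappa\left(T\big((1+2\epsilon)\Gamma\big)+\frac{\log\log(16/\Delta_2)}{\Delta_2^2}\right).
\]
The constant \(C_\epsilon\) depends only on \(\epsilon\).
\end{theorem}

For \(\Gamma\in\{0,1\}\), we have \(T((1+2\epsilon)\Gamma)=T(\Gamma)\). Taking \(\epsilon=1\) then gives a universal constant and no slack in \(\Gamma\).

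Appendix~\ref{app:upper} contains the proof. To see where \(H\) comes from, note that the leader can rank as low as \(k\) until about time \(s=\kappa\log k/\Delta_k^2\). The charge for this period is \(\sqrt{\kappa s\log k}=\kappa\log k/\Delta_k\). Summing over the scales of the gaps gives order \(\kappa H(\Gamma)\). The cumulative lead \(t\Delta_2\) must exceed this amount before the runner-up is eliminated.

\subsection{A matching lower bound}

We now show that these early charges cannot be avoided. Fix a context law and a constant logging policy \(h\) that satisfy Assumption~\ref{ass:overlap}. In the rest of this section, contexts are i.i.d.\ and rewards are Bernoulli. The following observation holds for every policy class.

\begin{proposition}\label{prop:mimic}
Draw a mean reward function \(\mu\) from a finitely supported prior, and generate stationary data from it. Suppose that, for each \(\pi\), the possible values \(\nu^\mu(\pi)\) lie in an interval of length \(\Gamma\). Then every \((\Gamma,\alpha)\)-valid procedure satisfies
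\[
\PP\Big(\operatorname*{arg\,max}_{\pi\in\Pi}\sum_{s\le t}\EE[\nu^\mu(\pi)\mid\HH_{s-1}]\subseteq S_t\ \text{for all }t\Big)\ge1-\alpha,
\]
where the probability is over both \(\mu\) and the data.
\end{proposition}

The reason is that the same log would be produced by a drifting environment whose true values are the posterior means. Now suppose the prior knows the runner-up but not the winner. The winner's posterior mean stays low until it is discovered, so it accumulates a deficit. A valid procedure must retain the runner-up until that deficit has been repaid, and repayment proceeds at rate at most \(\Delta_2\).

To construct such a prior, we must be able to vary the policy values separately. A \emph{labeling} is a bijection \(\sigma:\{1,\dots,m\}\to\Pi\).

\begin{assumption}[Separation]\label{ass:sep}
There are functions \(\psi_\pi(x,a)\) and a constant \(\kappa_0>0\) such that, under the logging policy,
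\[
\EE[w(\pi')\psi_\pi(X,A)]=\mathbf 1\{\pi'=\pi\},
\qquad
\EE[\psi_\pi(X,A)^2]\le1/\kappa_0
\]
for all \(\pi,\pi'\in\Pi\). In addition, for some \(\nu^\star\) and every labeling \(\sigma\), the function
\[
\mu_\sigma:=\frac12+\sum_{k=1}^m\Big(\nu^\star-\Delta_k-\frac12\Big)\psi_{\sigma(k)}
\]
takes values in \([1/4,3/4]\).
\end{assumption}

Let \(\PP_\sigma\) denote the stationary environment with mean reward \(\mu_\sigma\). In it, policy \(\sigma(k)\) has value \(\nu^\star-\Delta_k\). The assumption holds in the following cases.

\begin{enumerate}
\item[(a)] \emph{Uniformly randomized experiments.} There are \(m\) equally likely actions, and each policy always plays a different one. Take \(\psi_\pi\) to be the indicator of that action. Then \(\kappa_0=\kappa=m\), and all arm means in \([1/4,3/4]\) are allowed.

\item[(b)] \emph{Single-feature rules.} Let \(X\) be uniform on \(\{-1,1\}^m\) and let the actions be \(-1,0,1\), with \(h(\pm1\mid x)=1/\kappa\) for any integer \(\kappa\ge2\). Policy \(b\) plays \(x_b\). Taking \(\psi_b(x,a)=ax_b\) gives \(\kappa_0=\kappa/2\). With \(\nu^\star=1/2+\Delta_m\), the range condition holds whenever \(\sum_k(\Delta_m-\Delta_k)\le1/4\).

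\item[(c)] \emph{Any class with bounded weights that are linearly independent in \(L^2\).} Take the dual basis in their span. With \(\nu^\star=1/2\), the range condition holds for all sufficiently small gaps. The ratio \(\kappa/\kappa_0\) depends on the design, but not on the gaps, \(\alpha\), or \(\Gamma\).
\end{enumerate}

\begin{theorem}[Lower bound]\label{thm:lower}
Let \(\alpha\le1/20\), \(\Gamma\in[0,1]\), and \(0=\Delta_1<\Delta_2\le\dots\le\Delta_m\). Under Assumptions~\ref{ass:overlap} and~\ref{ass:sep}, for every \((\Gamma,\alpha)\)-valid procedure there is a labeling \(\sigma\) such that
\[
\PP_\sigma\big(\tau\ge c\,\kappa_0T(\Gamma)\big)\ge\frac12,
\]
where \(c>0\) is universal. The procedure may know the context law, \(\nu^\star\), and all the gaps.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In designs (a) and (b), Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the sample complexity for \(\Gamma=0\) and \(\Gamma=1\), up to universal constants and the iterated-logarithm term. For intermediate \(\Gamma\), the remaining difference is the factor \(1+2\epsilon\) inside \(T\), with constants depending on \(\epsilon\).

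The proof of the lower bound \(\kappa_0T(0)\) uses validity in stationary environments only. In these designs, assuming constant values therefore gains no more than constants and the iterated-logarithm term over allowing arbitrary drift fixed in advance.

\section{Illustrative examples}

The table shows the order of each complexity for three gap profiles, with \(\alpha\) fixed. We omit \(\kappa\) and iterated logarithms.

\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c|c}
Gaps & \(T(0)\) & \(T(1)\) & Bound \eqref{eq:old}\\ \hline
\(\Delta_k=\Delta\) & \(\dfrac{\log m}{\Delta^2}\) & \(\dfrac{\log m}{\Delta^2}\) & \(\dfrac{\log m}{\Delta^2}\)\\
\(\Delta_k=(k-1)\Delta\) & \(\dfrac1{\Delta^2}\) & \(\dfrac1{\Delta^2}\) & \(\dfrac{\log m}{\Delta^2}\)\\
\(\Delta_2=\Delta\le\delta=\Delta_3=\dots=\Delta_m\) & \(\dfrac1{\Delta^2}+\dfrac{\log m}{\delta^2}\) & \(\dfrac1{\Delta^2}+\dfrac{\log m}{\delta\Delta}\) & \(\dfrac{\log m}{\Delta^2}\)
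\end{tabular}
\end{center}

In the first row the union bound has the right order. In the second, no factor of \(\log m\) is needed, even under unrestricted feedback.

The third row separates all three rates. Use design (b) with fixed \(\kappa\), \(\delta=1/8\), and \(\Delta=(\log m)^{-1/2}\), and let \(m\) grow. For every fixed \(\Gamma<1/8\), a small enough \(\epsilon\) gives identification in \(O(\Delta^{-2}\log\log(1/\Delta))\) rounds. For every \(\Gamma\ge1/8\), order \(\Delta^{-3}\) rounds are necessary and sufficient. The bound \eqref{eq:old} is of order \(\Delta^{-4}\). The exponent thus jumps exactly when feedback becomes large enough to turn a poor policy into the winner.

The ratio between \(T(1)\) and \(T(0)\) in this example has the largest possible order. Indeed, \(1/\Delta_k\le\sqrt{T(0)/\log(k/\alpha)}\), and comparing the sum in \eqref{eq:T} with an integral gives
\[
T(1)\le\left(1+2\sqrt{\frac{\log(m/\alpha)}{\log(2/\alpha)}}\right)T(0).
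\]

\section{Broader impacts and limitations}

These results separate two concerns that are often grouped together as non-stationarity. Seasonality and population change that do not react to the experiment require no lasting correction for poor policies. Popularity effects and other responses to past outcomes can require one. The analyst must choose \(\Gamma\) from knowledge of the application, since the log alone cannot rule out feedback. The choice \(\Gamma=1\) is always valid under Assumption~\ref{ass:overlap}.

There are three main limitations. First, the target is the running average of one-round values along the realized history. It does not describe future performance, or the history that sustained use of another policy would have produced. Second, our validity guarantee uses a known \(\kappa\), whereas that of \citet{molitor} needs only absolute continuity. Third, the procedure does not exploit correlations between policies, so it can be far from optimal when \(\kappa_0\) is much smaller than \(\kappa\) or the weights are linearly dependent. We have not optimized the constants and report no experiments.

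\section{Summary}

Under bounded second moments of the importance weights, we constructed anytime-valid optimal policy sets for drifting values and bounded their stopping time in terms of all the gaps. For well-separated classes, a lower bound matches up to relabeling, an iterated-logarithm term, and a small slack in the feedback level. The additional cost of drift is the term \(H(\Gamma)/\Delta_2\), to which a policy contributes only if feedback is large enough to close its gap.

\appendix

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

We repeatedly use \(\sum_{r\ge1}r^{-2}<2\) and \(\sum_{i\le j}\sqrt{n_i}\le3.42\sqrt{n_j}\).

\subsection{Proof of Proposition~\ref{prop:est}}

\begin{proof}
Write \(\phi_s=w_s(\pi)R_s\ge0\), \(\nu_s=\nu_s(\pi)\), and \(\lambda=\lambda_p\). Since \((1+x)^{-1}\le1-x+x^2\) for \(x\ge0\),
\[
\EE[1+\lambda\phi_s\mid\HH_{s-1}]\le e^{\lambda\nu_s},
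\qquad
\EE[(1+\lambda\phi_s)^{-1}\mid\HH_{s-1}]\le e^{-\lambda\nu_s+\lambda^2\kappa}.
\]
Each inequality gives a nonnegative supermartingale on epoch \(i\) that starts at one. By Ville's inequality, with conditional probability at least \(1-2e^{-p}\),
\[
Z_t(p)-\frac p\lambda\le N_{i,t}(\pi)\le Z_t(p)+\frac p\lambda+\lambda\kappa n_i
\qquad\text{for all }t\in I_i.
\]
This is the statement \(N_{i,t}(\pi)\in J_t(p)\). It holds for all \(p\ge\lceil\ell\rceil\) at once with conditional probability at least \(1-4e^{-\ell}\). On that event \(p_0\le\lceil\ell\rceil\), so the unclipped estimate and \(N_{i,t}(\pi)\) both lie in \(J_t(\lceil\ell\rceil)\). This interval has length \(3\sqrt{\kappa n_i\lceil\ell\rceil}\le5\sqrt{\kappa n_i\ell}\). Clipping cannot increase the error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
\emph{Step 1: nonrandom tiers.} For \(j\ge2\), define the nonrandom quantities
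\[
v_j(\pi):=\frac1{n_{j-1}}\sum_{s\in I_{j-1}}\nu_s^0(\pi),
\qquad
g_j(\pi):=\max_{\pi'}v_j(\pi')-v_j(\pi)\in[0,1].
\]
Let \(k_j(\pi)\) be the rank of \(\pi\) in decreasing order of \(v_j\), with ties broken in a fixed way. Partition \(\Pi\) into \(j\)-tiers. Tier \(0\) contains the policies with \(g_j\le2^{-j}\), and tier \(a\ge1\) contains those with
\[
2^{-j}(1+\epsilon)^{a-1}<g_j\le2^{-j}(1+\epsilon)^a.
\]
Since \(1+\epsilon\ge2^\epsilon\), there are at most \(3j/\epsilon\) nonempty tiers. For \(j=1\), use the single tier \(\Pi\).

For \(i\le j\), let \(\rho^0_{i,j}(\pi)\) count the policies \(\pi'\) in the \(j\)-tier of \(\pi\) with \(y_i(\pi')\ge y_i(\pi)\). This count is \(\mathcal F_i\)-measurable. The sum of \(\rho^0_{i,j}(\pi)^{-2}\) over a tier is less than \(2\).

\emph{Step 2: concentration.} Define
\begin{align*}
E_1&:=\{\err_i(\pi)\le b_{i,j}(\rho^0_{i,j}(\pi))\text{ for all }\pi\text{ and }i\le j\},\\
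E_2&:=\{\err_{j-1}(\pi)\le b_{j-1,j}(k_j(\pi))\text{ for all }\pi\text{ and }j\ge2\}.
\end{align*}
Proposition~\ref{prop:est}, applied conditionally at the start of each epoch, gives
\[
\PP(E_1^c)\le\sum_{j\ge1}j\cdot\frac{3j}\epsilon\cdot\frac{8\epsilon\alpha}{50j^4}\le0.79\alpha,
\qquad
\PP(E_2^c)\le\sum_{j\ge2}\frac{8\alpha}{50j^4}\le0.02\alpha.
\]

\emph{Step 3: the rivals contain the tier.} Work on \(E_2\), and fix \(j\ge2\) and \(\pi\). Let \(D\) be the union of the tier of \(\pi\) and all lower-numbered tiers, and put \(\bar e=e_j(|D|)\). The members of \(D\) are exactly the policies with \(k_j\le|D|\). The event \(E_2\) and the feedback bound therefore give
\[
v_j(\pi')-\bar e\le y_j(\pi')\le v_j(\pi')+\Gamma+\bar e
\qquad(\pi'\in D).
\]
In particular, \(d:=\max y_j-\max v_j\ge-\bar e\). For \(\pi'\in D\), we obtain
\begin{align*}
\widehat g_j(\pi')&\le d+g_j(\pi')+\bar e,\\
g_j(\pi')&\le(1+\epsilon)g_j(\pi)+2^{-j},\\
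g_j(\pi)&\le\widehat g_j(\pi)+\Gamma+\bar e-d,
\end{align*}
where the second line follows from the definition of the tiers. Combining these and using \(2^{-j}\le\bar e\),
\begin{align*}
\widehat g_j(\pi')
&\le(1+\epsilon)(\widehat g_j(\pi)+\Gamma)+(2+\epsilon)\bar e-\epsilon d+2^{-j}\\
&\le(1+\epsilon)(\widehat g_j(\pi)+\Gamma)+5\bar e.
\end{align*}
Thus \(D\) satisfies \eqref{eq:rival}. It follows that \(D\subseteq D_j(\pi)\), and hence \(\rho^0_{i,j}(\pi)\le\rho_{i,j}(\pi)\) for all \(i\le j\). For \(j=1\), the two counts are equal.

\emph{Step 4: conclusion.} On \(E_1\cap E_2\), adding the errors over epochs gives
\begin{equation}\label{eq:cover}
|\widehat N_t(\pi)-N_t(\pi)|\le B_t(\pi)\qquad\text{for all }t,\pi.
\end{equation}
If \(\pi\in\Pi_t^\star\), then \(U_t(\pi)\ge N_t(\pi)/t\ge N_t(\pi')/t\ge L_t(\pi')\) for every \(\pi'\). Hence \(\pi\in S_t\). Finally, for \(t\in I_j\) with \(j\ge2\), we have \(n_j\le2t\) and \(\rho_{i,j}\le m\). Therefore \(B_t(\pi)\le25\sqrt{\kappa t\ell_j(m)}\).
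\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Intermediate lemma}

\begin{lemma}\label{lem:sum}
Let \(A>0\) and \(\gamma\ge0\). For each epoch \(i\) in a set \(\mathcal I\), let \(q_i\in\{2,\dots,m\}\) satisfy \(\Delta_{q_i}\le\gamma\) and \(n_i\Delta_{q_i}^2\le A\kappa\log q_i\). Then
\[
\sum_{i\in\mathcal I}\sqrt{\kappa n_i\log q_i}\le28\sqrt A\,\kappa H(\gamma).
\]
\end{lemma}

\begin{proof}
For \(x\) an integer power of two, put \(u(x):=\log|\{k\ge1:\Delta_k\le x\wedge\gamma\}|\). If \(\Delta_{q_i}\in(x/2,x]\), then \(\log q_i\le u(x)\) and \(n_i\le4A\kappa u(x)/x^2\). The epoch lengths are geometric, so these epochs contribute at most \(7\sqrt A\,\kappa u(x)/x\). Since \(\log K\le\sum_{k=2}^K2/k\),
\[
\sum_x\frac{u(x)}x
\le\sum_{k\ge2:\ \Delta_k\le\gamma}\frac2k\sum_{x\ge\Delta_k}\frac1x
\le4H(\gamma).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

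\begin{proof}
Let \(E_3\) be the event that \(\err_i(\pi_k)\le b_{i,i}(k)\) for all \(i,k\). Proposition~\ref{prop:est} gives \(\PP(E_3^c)\le\sum_{i\ge1}8\alpha/(50i^4)\le0.18\alpha\). We work on \(E_1\cap E_2\cap E_3\), which has probability at least \(1-\alpha\). On this event \(\pi_1\in S_t\) for all \(t\), so it remains to eliminate the other policies.

Put \(\eta:=\epsilon/500\) and \(\gamma:=(1+2\epsilon)\Gamma\). Fix \(t\in I_j\), with \(j\ge2\), such that
\begin{equation}\label{eq:late}
e_j(k)\le\eta\Delta_k\qquad\text{for all }k\ge2.
\end{equation}
For \(2\le i\le j\), let \(G_i(k)\) be the average of \(\nu_s(\pi_1)-\nu_s(\pi_k)\) over \(I_{i-1}\). Then \(G_i(k)\ge\Delta_k\) and \(G_i(1)=0\). On \(E_3\), the score \(y_i(\pi_k)\) differs from the average value of \(\pi_k\) over \(I_{i-1}\) by at most
\[
e_{i,j}(k):=b_{i-1,j}(k)/n_{i-1}.
\]
Note that \(e_{j,j}=e_j\).

\emph{Step 1: the rivals have small gaps.} By \eqref{eq:late}, \(\pi_1\) maximizes \(y_j\), and
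\[
(1-2\eta)G_j(k)\le\widehat g_j(\pi_k)\le(1+2\eta)G_j(k)\qquad\text{for all }k.
\]
Fix \(a\), and let \(Q\) be the largest index of a policy in \(D_j(\pi_a)\). Then \(|D_j(\pi_a)|\le Q\). If \(Q\ge2\), equations \eqref{eq:rival} and \eqref{eq:late} give
\[
(1-7\eta)\Delta_Q\le2.5\,G_j(a)+(1+\epsilon)\Gamma.
\]
If also \(\Delta_Q>\gamma\), then \((1+\epsilon)\Gamma\le(1-\epsilon/3)\Delta_Q\), and so \(\Delta_Q\le10G_j(a)/\epsilon\). In every case,
\begin{equation}\label{eq:smallrival}
\pi_q\in D_j(\pi_a)\quad\Longrightarrow\quad\Delta_q\le\max\{\gamma,\ 10G_j(a)/\epsilon\}.
\end{equation}

\emph{Step 2: the total charge.} Fix \(k\ge2\), and let \(W:=N_t(\pi_1)-N_t(\pi_k)\). Then
\[
W\ge t\Delta_2,\qquad W\ge\sum_{i=2}^jn_{i-1}G_i(k).
\]
Let \(a\in\{1,k\}\), so that \(G_i(a)\le G_i(k)\). For each \(i\le j\), let \(q=q_i\) be the largest index among the policies counted in \(\rho_{i,j}(\pi_a)\). Then \(q\ge a\), and the charge for epoch \(i\) is at most \(b_{i,j}(q)\). We divide the epochs into three groups.

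The first group consists of epochs with \(\ell_j(q)\le2\ell_j(1)\) or \(\Delta_q>\gamma\). In the former case, \(e_j(q)\le\sqrt2\,e_j(2)\le\sqrt2\,\eta G_j(k)\). In the latter, \eqref{eq:late} and \eqref{eq:smallrival} give \(e_j(q)\le10\eta G_j(k)/\epsilon\). Either way, \(e_j(q)\le G_j(k)/50\). Since \(b_{i,j}(q)=\sqrt{n_in_{j-1}}\,e_j(q)\), this group contributes at most
\[
\frac{n_{j-1}G_j(k)}{50}\sum_{i\le j}\sqrt{\frac{n_i}{n_{j-1}}}\le\frac W{10}.
\]
Every remaining epoch has \(q\ge2\), \(\Delta_q\le\gamma\), and \(\ell_j(q)\le4\log q\). The last inequality uses \(\ell_j(q)=\ell_j(1)+2\log q\).

The second group consists of the remaining epochs with \(i\ge2\) and \(e_{i,j}(q)\le\Delta_q/100\). Since \(y_i(\pi_q)\ge y_i(\pi_a)\) and \(a\le q\),
\[
100\,e_{i,j}(q)\le G_i(q)\le G_i(a)+2e_{i,j}(q).
\]
Hence \(b_{i,j}(q)=\sqrt2\,n_{i-1}e_{i,j}(q)\le n_{i-1}G_i(k)/50\). This group contributes at most \(W/50\).

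In the third group, either \(i=1\) or \(e_{i,j}(q)>\Delta_q/100\). In both cases,
\[
n_i\Delta_q^2\le5\cdot10^5\,\kappa\ell_j(q)\le2\cdot10^6\,\kappa\log q.
\]
Also \(b_{i,j}(q)\le10\sqrt{\kappa n_i\log q}\). By Lemma~\ref{lem:sum}, this group contributes at most \(C_1\kappa H(\gamma)\), where \(C_1=4\cdot10^5\). Altogether,
\[
B_t(\pi_a)\le0.12\,W+C_1\kappa H(\gamma)\qquad(a\in\{1,k\}).
\]

\emph{Step 3: elimination.} By \eqref{eq:cover},
\[
t\big(L_t(\pi_1)-U_t(\pi_k)\big)\ge W-2B_t(\pi_1)-2B_t(\pi_k)\ge0.52\,t\Delta_2-4C_1\kappa H(\gamma).
\]
Thus \(S_t=\{\pi_1\}\) whenever \(j\ge2\), condition \eqref{eq:late} holds, and \(t\ge8C_1\kappa H(\gamma)/\Delta_2\).

Finally, \eqref{eq:late} is equivalent to
\[
2^j\ge\frac{100}{\eta^2\Delta_k^2}\left(\log\frac{50k^2}{\epsilon\alpha}+4\log j\right)\qquad\text{for all }k\ge2.
\]
There is a universal \(C\) such that, for \(A\ge16\), we have \(2^j\ge A\log j\) whenever \(2^j\ge CA\log\log A\). Hence \(j\ge2\) and \eqref{eq:late} both hold once
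\[
2^j\ge C_\epsilon\big(T(0)+\Delta_2^{-2}\log\log(16/\Delta_2)\big).
\]
Since \(2^j>t/\kappa\) and \(T(\gamma)=T(0)+H(\gamma)/\Delta_2\), the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:mimic}}

\begin{proof}
Let \(\widetilde\mu_s(x,a):=\EE[\mu(x,a)\mid\HH_{s-1}]\). The pair \((X_s,A_s)\) is independent of \((\mu,\HH_{s-1})\). Given \((\HH_{s-1},X_s,A_s)\), the reward is therefore Bernoulli with mean \(\widetilde\mu_s(X_s,A_s)\).

Thus the marginal law of the log is exactly that of the environment with the same context law and with mean rewards \(\widetilde\mu_s\). This environment satisfies Assumption~\ref{ass:overlap}. Its values are \(\EE[\nu^\mu(\pi)\mid\HH_{s-1}]\), which lie in fixed intervals of length \(\Gamma\). Its feedback is therefore at most \(\Gamma\), and validity in this environment is the claim.
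\end{proof}

\subsection{Intermediate lemma}

The next lemma is a change of measure between two labelings, in the spirit of \citet{simchowitz}.

\begin{lemma}\label{lem:swap}
Suppose Assumption~\ref{ass:sep} holds. Fix \(J\subseteq\{1,\dots,m\}\), and draw \(\sigma\) uniformly from the labelings that agree with a fixed labeling outside \(J\). Consider a rule that selects at most one policy using \(n\) observations from \(\PP_\sigma\). Let \(p_r\) be the probability that it selects \(\sigma(r)\). Then, for \(r,r'\in J\),
\[
p_r^2\le p_{r'}\exp\big(22n(\Delta_r-\Delta_{r'})^2/\kappa_0\big).
\]
\end{lemma}

\begin{proof}
Let \(\sigma'\) be \(\sigma\) with the entries at \(r\) and \(r'\) exchanged. Then
\[
\mu_\sigma-\mu_{\sigma'}=(\Delta_{r'}-\Delta_r)(\psi_{\sigma(r)}-\psi_{\sigma(r')}),
\qquad
\mu_{\sigma'}(1-\mu_{\sigma'})\ge3/16.
\]
The likelihood ratio of \(n\) observations has second moment, under \(\PP_{\sigma'}\), equal to
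\[
\left(1+\EE\frac{(\mu_\sigma-\mu_{\sigma'})^2}{\mu_{\sigma'}(1-\mu_{\sigma'})}\right)^n
\le\exp\big(22n(\Delta_r-\Delta_{r'})^2/\kappa_0\big)=:M.
\]
Since \(\sigma(r)=\sigma'(r')\), Cauchy--Schwarz gives
\[
\PP_\sigma(\text{select }\sigma(r))^2\le M\,\PP_{\sigma'}(\text{select }\sigma'(r')).
\]
The labelings \(\sigma\) and \(\sigma'\) have the same law. Average over \(\sigma\) and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose that \(n\) is an integer with \(\PP_\sigma(\tau\le n)\ge1/2\) for every \(\sigma\). We show that \(n\ge c\kappa_0T(\Gamma)\), with \(c=1/40000\). Applying this to the largest integer strictly below \(c\kappa_0T(\Gamma)\) proves the theorem.

\emph{Step 1: the stationary term.} Apply Lemma~\ref{lem:swap} with \(J=\{1,\dots,m\}\) to the rule that selects the element of \(S_\tau\) when \(\tau\le n\). Validity gives \(p_1\ge1/2-\alpha\ge0.45\) and \(\sum_{r\ge2}p_r\le\alpha\). For each \(k\ge2\), some \(r\in\{2,\dots,k\}\) therefore has \(p_r\le2\alpha/k\). Hence
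\[
\frac{22n\Delta_k^2}{\kappa_0}\ge\log\frac{k}{10\alpha}\ge\frac13\log\frac k\alpha,
\]
where we used \(k/\alpha\ge40\). It follows that
\begin{equation}\label{eq:stat}
n\ge\kappa_0T(0)/66.
\end{equation}
If \(\Gamma<\Delta_2\), we are done. Assume from now on that \(\Gamma\ge\Delta_2\).

\emph{Step 2: a prior that knows the runner-up.} Draw \(\sigma\) as in Lemma~\ref{lem:swap}, with
\[
J=\{k\ne2:\Delta_k\le\Gamma\}.
\]
The runner-up \(\pi_0:=\sigma(2)\) is nonrandom. The permuted policies have values in \([\nu^\star-\Gamma,\nu^\star]\), and all other values are fixed. Proposition~\ref{prop:mimic} therefore applies. Let \(g(\pi):=\Delta_{\sigma^{-1}(\pi)}\) be the random gap of \(\pi\), and define
\[
d_s:=\min_{\pi\ne\pi_0}\EE[g(\pi)\mid\HH_{s-1}].
\]
If \(\sum_{s\le t}d_s\ge t\Delta_2\), then \(\pi_0\) maximizes the sum in Proposition~\ref{prop:mimic} at time \(t\).

For \(i\ge1\), put
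\[
x_i:=8^i\Delta_2,\qquad K_i:=|\{k\ge1:\Delta_k\le x_i\wedge\Gamma\}|\ge2,\qquad u_i:=\log K_i.
\]
Call a scale \(i\ge2\) \emph{crowded} if \(u_i\ge\max\{4u_{i-1},32\}\). There are finitely many crowded scales. At each of them \(K_i>K_{i-1}\), so \(x_{i-1}<\Gamma\). Define
\[
s_i:=\frac{\kappa_0u_i}{88x_i^2},\qquad V:=\sum_{i\text{ crowded}}\frac{u_i}{x_i}.
\]

\emph{Step 3: good policies stay hidden.} Fix a crowded scale \(i\). Let \(F_i\) be the event that, at some integer time \(0\le s\le s_i\), some \(\pi\ne\pi_0\) has
\[
\PP(g(\pi)\le x_{i-1}\mid\HH_s)>1/2.
\]
Consider the rule that selects such a policy at the first such time, and otherwise selects nothing. It selects a policy with gap at most \(x_{i-1}\) with probability at least \(\PP(F_i)/2\).

The set \(J\) contains \(K_i-1\ge K_i/2\) indices that are at most \(K_i\). One of them, \(r'\), has \(p_{r'}\le2/K_i\). Moreover, \(\exp(22s_ix_i^2/\kappa_0)=K_i^{1/4}\) and \(K_{i-1}\le K_i^{1/4}\). Lemma~\ref{lem:swap} gives
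\[
\frac{\PP(F_i)}2\le\sum_{r\in J,\ r\le K_{i-1}}p_r
\le K_i^{1/4}\sqrt{2K_i^{-3/4}}=\sqrt2\,e^{-u_i/8}.
\]
Along the crowded scales, \(u_i\) is at least \(32\) and grows by a factor of at least four. Therefore
\[
\PP\Big(\bigcup_{i\text{ crowded}}F_i\Big)\le2\sqrt2\,(e^{-4}+e^{-16}+e^{-64}+\cdots)<0.1.
\]

\emph{Step 4: the deficit.} Suppose that no \(F_i\) occurs. Then \(d_s\ge x_{i-1}/2=x_i/16\) whenever \(i\) is crowded and \(s\le\lfloor s_i\rfloor+1\). The largest of any finite collection of the \(x_i\) is at least \(7/8\) of their sum. Hence, for every \(t\),
\begin{equation}\label{eq:deficit}
\sum_{s\le t}d_s\ge\frac1{20}\sum_{i\text{ crowded}}x_i\min\{t,s_i\}.
\end{equation}
If some crowded scale has \(s_i\ge t\), the right side is at least \(t\Delta_2\), because \(x_i\ge64\Delta_2\). Otherwise it equals \(\kappa_0V/1760\).

Suppose that \(n\le\kappa_0V/(1760\Delta_2)\). With probability at least \(0.9\), inequality \eqref{eq:deficit} then gives \(\sum_{s\le t}d_s\ge t\Delta_2\) for all \(t\le n\). By Proposition~\ref{prop:mimic}, \(\pi_0\in S_t\) for all \(t\le n\) with probability at least \(0.9-\alpha\). Validity under each \(\PP_\sigma\) also keeps \(\sigma(1)\ne\pi_0\) in every \(S_t\) with probability at least \(1-\alpha\). Thus \(\PP(\tau\le n)\le0.1+2\alpha<1/2\), a contradiction. We conclude that
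\begin{equation}\label{eq:V}
n\ge\frac{\kappa_0V}{1760\Delta_2}.
\end{equation}

\emph{Step 5: the crowded scales account for \(H\).} Let \(\Sigma:=\sum_{i\ge1}u_i/x_i<\infty\). Group the terms of \(H(\Gamma)\) according to \(\Delta_k\in[x_i/8,x_i)\). Since \(\sum_{k=2}^{K_i}1/k\le u_i\), we get \(H(\Gamma)\le8\Sigma\).

If \(i\ge2\) is not crowded, then
\[
\frac{u_i}{x_i}\le\frac12\,\frac{u_{i-1}}{x_{i-1}}+\frac{32}{x_i}.
\]
Summing over scales gives \(\Sigma\le u_1/x_1+V+\Sigma/2+1/\Delta_2\). Since \(\Delta_{K_1}\le x_1\),
\[
\frac{u_1}{x_1\Delta_2}=\frac{8\log K_1}{x_1^2}\le8T(0),
\qquad\text{and also}\qquad
\frac1{\Delta_2^2}\le T(0).
\]
Therefore \(H(\Gamma)/\Delta_2\le16V/\Delta_2+144\,T(0)\). Combining this with \eqref{eq:stat} and \eqref{eq:V},
\[
\kappa_0T(\Gamma)\le(16\cdot1760+145\cdot66)\,n\le40000\,n.\qedhere
\]
\end{proof}

\end{document}
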